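# An Exact Error Amplification Law for Entropy-Regularized Temperature Control of Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy regularization was introduced into the temperature control of Langevin diffusions to reduce the sensitivity of bang-bang control to errors. We determine its effect on trajectories as the regularization weight $\lambda$ tends to zero. We work in dimension $d\ge2$ with a smooth objective that equals $|x|^2/2$ outside a ball. We assume that the switching surface is nondegenerate, which we prove is an open and dense condition. For $d\ge4$ we also assume that its Gauss curvature is nonzero almost everywhere. The distance between two trajectories with the same noise is then multiplied by $\lambda^{-\mathcal E_t+o(1)}$, for as long as it stays below $(\ln\frac1\lambda)^{-4}$. The exponent $\mathcal E_t$ is an explicit curvature of the switching surface integrated against local time. It vanishes for $d=2$, and for $d=3$ the curvature is the arithmetic–geometric mean of the absolute principal curvatures. Consequently, step sizes and solver tolerances polynomial in $\lambda$ suffice to track the optimal trajectory over a fixed horizon. However, if $d\ge3$ and heating is ever used, the optimal diffusion is chaotic: its Lyapunov exponent is asymptotic to an explicit positive multiple of $\ln\frac1\lambda$.

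## 1. Introduction

A Langevin diffusion searches for the minimum of a non-convex function $f:\mathbb R^d\to\mathbb R$ by adding noise to the gradient flow. Gao, Xu and Zhou [7] treat the temperature of this noise as a control. The optimal feedback is bang-bang: it jumps between the two extreme temperatures across a switching surface $\Sigma$. They argue that such a rule tolerates errors badly, and smooth it by the entropy regularization of [15], with a weight $\lambda>0$. The discretized smooth diffusion is their algorithm.

The price of the smoothing is understood. Tang, Zhang and Zhou [14] prove that the value functions converge at rate $\lambda\ln(1/\lambda)$, and [16] develops numerical solvers for the regularized equation. Much less is known about its benefit. Reisinger and Zhang [12] prove stability of regularized feedbacks and values at a fixed $\lambda$. For trajectories, the smoothed noise coefficient has slope of order $1/\lambda$, so Gronwall's inequality allows errors to grow by a factor $\exp(C/\lambda^2)$. If that were the truth, the remedy would be of little use at small $\lambda$. Without smoothing, even a scalar Euler scheme converges only logarithmically in the strong sense [17].

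The goal of this paper is to find the true amplification factor. Take $d\ge2$, a smooth $f$ equal to $|x|^2/2$ outside a ball, and a nondegenerate switching surface. If $d\ge4$, suppose also that its Gauss curvature is nonzero almost everywhere. We show that a small error is multiplied by

$$\lambda^{-\mathcal E_t+o(1)},\qquad \mathcal E_t=c_d\int_0^t\mathcal K(X_u)\,dL_u$$

(Theorem 3.1). Here $L$ is the local time on $\Sigma$, $\mathcal K$ is a mean of the principal curvatures, and $c_d$ is explicit, with $c_2=0$ and $c_3=2/\pi$. Under the same assumptions, this has two consequences.

- The remedy works. Errors in the gradient, the solver and the time discretization need only be polynomially small in $\lambda$ (Corollary 4.1).
- For $d\ge3$ it does not make the dynamics stable. If $\Sigma\neq\emptyset$, the top Lyapunov exponent diverges like $\ln(1/\lambda)$, and we identify the constant (Theorem 3.6).

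We also prove that nondegenerate switching holds for an open and dense set of such objectives (Theorem 4.2). The order $\ln(1/\lambda)$ of the Lyapunov exponent needs no extra curvature condition.

The closest earlier results concern reflected Brownian motion. Burdzy, Chen and Jones [4] express the exponential rate of its planar synchronous coupling through boundary curvature and excursions. Burdzy [3] describes its derivative flow by successive projections onto tangent planes. In our problem the projections carry Cauchy-distributed displacements, and this produces the logarithm. Our chaos also contrasts with the synchronization known for gradient systems at a small constant temperature [6]. We borrow the projective decomposition of Khasminskii [9], an occupation argument of Le Gall [11] and the partial hodograph transform [10].

All our statements compare trajectories driven by the same noise. They do not assert that the law of the diffusion or its expected cost is unstable. Constants depend on $f$ and $d$.

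Section 2 formulates the problem. Section 3 proves the amplification law. Section 4 treats the algorithm and genericity, and Section 5 concludes.

## 2. Problem Background and Formulation

### 2.1. Temperature control

Fix $d\ge2$, $0<a<1$ and $\rho>0$. Throughout,
$$f(x)=\tfrac12|x|^2+g(x),\qquad g\in C_c^\infty(\mathbb R^d).$$
The classical problem is to minimize $\mathbb E\int_0^\infty e^{-\rho t}f(X_t)\,dt$ subject to $dX=-\nabla f(X)\,dt+\sqrt{2\beta_t}\,dW$ with $\beta_t\in[a,1]$. Put
$$H_0(p)=\min(ap,p),\qquad H_\lambda(p)=-\lambda\ln\int_a^1e^{-up/\lambda}\,du .$$
These functions have slopes in $[a,1]$, and $H_0\le H_\lambda\to H_0$ locally uniformly. Write $G_\lambda=H_\lambda^{-1}$. The classical ($\lambda=0$) and regularized Hamilton–Jacobi–Bellman (HJB) equations of [7] are
$$w_\lambda:=\rho v_\lambda+\nabla f\cdot\nabla v_\lambda-f=H_\lambda(\Delta v_\lambda).\tag{2.1}$$

The bang-bang feedback $\beta_0$ equals $1$ where $w_0<0$ and $a$ elsewhere. For $\lambda>0$ the optimal diffusion is
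$$dX=-\nabla f(X)\,dt+h_\lambda(X)\,dW,\qquad h_\lambda=\sqrt{2H_\lambda'(\Delta v_\lambda)}=s(w_\lambda/\lambda),\tag{2.2}$$
where $s=\sqrt{2H_1'\circ G_1}$. Since $-H_1''(p)$ is the variance of an exponential law of rate $p$ truncated to $[a,1]$,
$$\sqrt{2a}\le s\le\sqrt2,\qquad 0<-s'(y)\le C/(1+y^2).\tag{2.3}$$

Let $Q=|x|^2/(2\rho+4)$.

**Lemma 2.1.** *For $\lambda\in[0,1]$, equation (2.1) has a unique $C^2$ solution with $v_\lambda-Q$ bounded. It is smooth if $\lambda>0$. Let $g$ range over a $C^2$-bounded set with a common compact support. Uniformly in $(\lambda,g)$:*

*(i) $v_\lambda$ is bounded in $W^{3,p}_{\rm loc}$ for every $p<\infty$;*

*(ii) outside a fixed ball, $w_\lambda\ge c>0$ and $|\nabla w_\lambda|\le C|x|$.*

*Moreover, $(v_\lambda,w_\lambda)\in C^2_{\rm loc}\times C^1_{\rm loc}$ depends continuously on $(\lambda,g)\in[0,1]\times C^2$.*

**Proof.** Put $u=v-Q$ and $f_1=f-\rho Q-\nabla f\cdot\nabla Q\in C_c^\infty$. Note that $\Delta Q$ is a positive constant. The equation reads
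$$\Delta u=G_\lambda(w)-\Delta Q,\qquad w=\rho u+\nabla f\cdot\nabla u-f_1 .$$
Large positive and negative constants are super- and subsolutions, and $G_\lambda$ is Lipschitz. So the zero Dirichlet problem on each ball has a solution between these constants [1]. Interior $W^{2,p}$ estimates [8, Theorem 9.11] let us pass to a bounded solution on $\mathbb R^d$. The right side then lies in $W^{1,p}_{\rm loc}$, which gives (i). Smoothness for $\lambda>0$ follows by bootstrapping. The same estimates on balls of radius $1/(1+|x|)$ give $|\nabla u|\le C(1+|x|)$.

Comparison with a small multiple of $|x|^2$ gives the following maximum principle, for bounded $u\in C^2$, a function $c(x)\in[a,1]$ and a constant $M$:
$$\rho u+\nabla f\cdot\nabla u-c\,\Delta u\le M\quad\Longrightarrow\quad u\le M/\rho.\tag{2.4}$$
Applied to differences of solutions, it proves uniqueness. Continuity follows from uniqueness and (i).

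Outside the support of $g$ we have $\Delta w=(\rho+2+x\cdot\nabla)\Delta u$. Hence $z=w-H_\lambda(\Delta Q)$ satisfies
$$\Delta z-G_\lambda'(w)\,x\cdot\nabla z-c_1z=0,\qquad \rho+2\le c_1(x)\le(\rho+2)/a,\qquad |z|\le C|x|^2.$$
Both $|x|^{-a}$ and $|x|^3$ are supersolutions for large $|x|$. Comparing $\pm z$ with $C|x|^{-a}+\delta|x|^3$ and letting $\delta\to0$ gives $|z|\le C|x|^{-a}$. Interior estimates then give $|\nabla z|\le C|x|$. Since $H_\lambda(\Delta Q)\ge a\Delta Q$, (ii) follows. ∎

The usual verification argument, as in [7], identifies $v_\lambda$ with the value function. Applying the Laplacian to the definition of $w=w_\lambda$ gives, almost everywhere,
$$\Delta w=G_\lambda'(w)\nabla f\cdot\nabla w+\rho G_\lambda(w)+2\nabla^2f:\nabla^2v+\nabla\Delta f\cdot\nabla v-\Delta f.\tag{2.5}$$

### 2.2. The switching surface

The set $\Sigma=\{w_0=0\}$ is compact. If it is empty, the constant temperature $a$ is optimal.

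**Assumption 2.2.**

(i) $\nabla w_0\ne0$ on $\Sigma$.

(ii) If $d\ge4$, the product of the principal curvatures of $\Sigma$ is nonzero almost everywhere on $\Sigma$.

**Lemma 2.3.** *Under Assumption 2.2(i), there is a bounded open set $O\supset\Sigma$ such that the following hold on a neighborhood of $\overline O$, uniformly for small $\lambda\ge0$.*

*(i) The signed distance $\phi_\lambda$ to $\{w_\lambda=0\}$ is smooth, and $\phi_\lambda\to\phi_0$ in every $C^k$.*

*(ii) $w_\lambda$ is bounded in $C^{1,1}$, and $w_\lambda=b_\lambda\phi_\lambda$ with $b_\lambda\ge c>0$ bounded in $C^{0,1}$.*

**Proof.** Near a point of $\Sigma$, rotate so that $\partial_dw_0>0$, and use the coordinates $y=(y',y_d)=(x',w_\lambda(x))$. By Lemma 2.1, this chart and its inverse are uniformly bounded in every $W^{2,p}$. Regard $\mathbf u=(x_d,\nabla v_\lambda)$ as a function of $y$.

In these coordinates $\Delta=a^{ij}\partial_{ij}+(\Delta w)\partial_d$ with $a^{ij}=\nabla y_i\cdot\nabla y_j$. The quantities $a^{ij}$, $\nabla w$ and $\nabla^2v$ are smooth functions of $\nabla_y\mathbf u$. From $\Delta x_d=0$, $\Delta\nabla v=G_\lambda'(w)\nabla w$ and (2.5), we obtain
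$$a^{ij}(\nabla\mathbf u)\,\partial_{ij}\mathbf u=B_0+G_\lambda(y_d)B_1+G_\lambda'(y_d)B_2 ,$$
where the $B_i$ are fixed smooth functions of $(y',\mathbf u,\nabla\mathbf u)$.

The rough factors are bounded and do not depend on $y'$. We claim that $\partial_{y'}^k\mathbf u$ is uniformly bounded in $W^{2,p}_{\rm loc}$ for all $k$ and $p$. Suppose this holds up to order $k-1$. Take a tangential difference quotient of the equation for $\partial_{y'}^{k-1}\mathbf u$. Every term other than the leading one is a product of factors already bounded in all $L^p$. The leading coefficients are uniformly Hölder continuous, so the $W^{2,p}$ estimate proves the claim at order $k$.

Thus the graphs $y'\mapsto x_d(y',0)$ are bounded in every $C^k$. They converge in $C^1$, so (i) follows. All second derivatives of $\mathbf u$ except $\partial_{dd}\mathbf u$ are now bounded, and the equation bounds that one. Hence $w_\lambda$ is bounded in $C^{1,1}$. Finally, $b_\lambda(x)$ is the average of $\nabla w_\lambda\cdot\nabla\phi_\lambda$ along the normal segment from $\{w_\lambda=0\}$ to $x$. ∎

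Let $L$ be the local time at zero of $\phi_0(X)$. We normalize all local times by $d|U|=\operatorname{sgn}(U)\,dU+dL^U$. For $x\in\Sigma$ define
$$\mathcal K(x)=\Big(\operatorname*{average}_{|\omega|=1,\ \omega\in T_x\Sigma}\ \frac1{|\nabla^2\phi_0(x)\,\omega|}\Big)^{-1},$$
with $\mathcal K=0$ if the average is infinite. Set
$$\sigma_d=\frac{|\mathbb S^{d-2}|}{|\mathbb S^{d-1}|},\qquad c_d=\frac{d-2}{\pi\sigma_d},\qquad \mathcal E_t=c_d\int_0^t\mathcal K(X)\,dL .$$
For $d=2$, $\mathcal K$ is the absolute curvature. For $d=3$, Gauss's integral formula gives $\mathcal K=\operatorname{AGM}(|\kappa_1|,|\kappa_2|)$, where $\kappa_1,\kappa_2$ are the principal curvatures.

Let $\mathcal K^-$ equal $\mathcal K$ where all principal curvatures are nonzero, and $0$ elsewhere. Define $\mathcal E^-$ from $\mathcal K^-$ in the same way. Under Assumption 2.2(ii), $\mathcal K^-=\mathcal K$ almost everywhere; for $d\le3$ they agree everywhere.

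### 2.3. Errors

Put
$$N=\ln(1/\lambda),\qquad \varepsilon=N^{-4}.$$
Fix $T,M_0<\infty$, and let $X$ solve (2.2) with $\mathbb E|X_0|^2\le M_0$.

**Definition 2.4.** A *perturbation* of $X$ is a triple $(Y,Z,\tau)$, with $Z_0\ne0$ and $\tau\le T$ a stopping time, of one of two kinds.

(a) *Finite.* Here $Z=X-Y$ and
$$dY=(-\nabla f(Y)+e_1)\,dt+(h_\lambda(Y)+e_2)\,dW\tag{2.6}$$
for progressively measurable errors $e_1\in\mathbb R^d$ and $e_2\in\mathbb R$. Before time $\tau$, we require $|Z|\le\varepsilon$ and $|e_1|+|e_2|\le\varepsilon|Z|$.

(b) *Infinitesimal.* Here $Y=X$ and $dZ=-\nabla^2f(X)Z\,dt+(\nabla h_\lambda(X)\cdot Z)\,dW$.

In both cases $dZ=O(|Z|)\,dt+\gamma|Z|\,dW$ for a locally bounded *scalar* process $\gamma$. In particular, $Z$ does not vanish. Put $\omega=Z/|Z|$ and $A_t=\int_0^t\gamma^2du$. Itô's formula gives
$$\ln\frac{|Z_t|}{|Z_0|}=\frac{d-2}2A_t+\int_0^t\gamma\,\omega\cdot dW+O(t),\tag{2.7}$$
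$$d\omega=\gamma(I-\omega\omega^\top)\,dW-\frac{d-1}2\gamma^2\omega\,dt+O(1)\,dt.\tag{2.8}$$
The problem is therefore to compute the clock $A$.

## 3. Error Amplification

### 3.1. A formal derivation

This subsection is heuristic and is not used in the proofs.

The clock runs only when $X$ is within about $\lambda$ of $\Sigma$. There, $Z$ moves like a fast Brownian motion until it is tangent to $\Sigma$. During the next excursion of $X$ the tangent plane turns, so $Z$ has a new normal component when $X$ returns.

In the local time scale, the successive positions of $X$ on $\Sigma$ locally form a Cauchy process [13]. Each coordinate has jump intensity $du/(\pi u^2)$. Writing $S$ for the shape operator, the total normal component created per unit of local time is about
$$|S\omega|\int_{\lambda<|u|<1}|u|\,\frac{du}{\pi u^2}=\frac2\pi N|S\omega| .$$
This should be the local time of $\omega$ on the equator of tangent directions.

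By (2.8), $\omega$ is nearly a spherical Brownian motion in the clock $A$. Its equatorial local time should therefore grow at rate $\sigma_d\,dA$ and be spread uniformly over the equator. Dividing by $|S\omega|$ and equating the two expressions gives
$$\frac2\pi N\,dL\approx\frac{\sigma_d}{\mathcal K}\,dA .$$

### 3.2. The amplification law

**Theorem 3.1.** *Let Assumption 2.2(i) hold. For every perturbation there is a random variable $R_\lambda\ge0$ such that*
$$\mathcal E_t^--R_\lambda\ \le\ \frac{\ln(|Z_t|/|Z_0|)}{\ln(1/\lambda)}\ \le\ \mathcal E_t+R_\lambda\qquad\text{for all }t\le\tau .$$
*As $\lambda\to0$, $\mathbb ER_\lambda\to0$ uniformly over the initial data and perturbations of Section 2.3, and $\mathbb E\mathcal E_T$ stays bounded. If Assumption 2.2(ii) also holds, then $\mathcal E^-=\mathcal E$, so that*
$$|Z_t|=|Z_0|\,\lambda^{-\mathcal E_t+o(1)} .$$

The proof needs four lemmas. Constants may depend on $f,a,\rho,T,M_0$ and on the auxiliary $\chi,\iota$ below. They do not depend on small $\lambda$ or on the perturbation. We write $\mathcal O(\delta)$ for a process whose absolute supremum over $[0,\tau]$ has expectation at most $C\delta$. The *volatility* of an Itô process is its $dW$-coefficient.

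Outside any fixed neighborhood of $\Sigma$, Lemma 2.1 and (2.3) give
$$|\gamma|\le C\lambda(1+|X|)+\varepsilon.\tag{3.1}$$

For $X\in O$, write $\phi=\phi_\lambda$, $w=w_\lambda$ and $h=h_\lambda(X)$, and define
$$U=\phi(X),\qquad V=\phi(Y),\qquad n=\nabla\phi(X),\qquad S=\nabla^2\phi(X),$$
$$\bar n=\int_0^1\nabla\phi\big(Y+u(X-Y)\big)\,du,\qquad \nu=\bar n/|\bar n|,\qquad D=\nu\cdot\omega .$$
Then $Sn=0$ and $|U-V|\le\varepsilon|D|$. In the finite case, $U-V=|Z||\bar n|D$.

Let $k(u)=-s'(u/\lambda)/\lambda$, and let $\bar k$ be the average of $k$ over the interval with endpoints $w(X)$ and $w(Y)$. Then $h_\lambda(X)-h_\lambda(Y)=-\bar k\,(w(X)-w(Y))$. Since $w=b_\lambda\phi$, for both kinds of perturbation
$$\gamma=-\bar k\,\big(b_\lambda(Y)|\bar n|D+O(|U|)\big)+O(\varepsilon).\tag{3.2}$$
We also have
$$(\lambda+|U|+|V|)\,\bar k\le C.\tag{3.3}$$
Indeed, $k\le C/\lambda$. If the length of the interval is at least half the larger modulus of its endpoints, use $\int k\le C$. Otherwise use $k(u)\le C/|u|$.

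Functions defined near $\Sigma$ are extended by cutoffs whenever Itô's formula is applied globally.

**Lemma 3.2.**

*(i) For Borel $\psi\ge0$ on $\mathbb R$, $\ \mathbb E\int_0^\tau1_O(X)\psi(U)\,dt\le C\int\psi$. Also $\mathbb E\int_0^\tau1_O(X)\,\bar k\,dt\le C$.*

*(ii) For Borel $\psi\ge0$ on $\Sigma$, $\ \mathbb E\int_0^T\psi(X)\,dL\le C\|\psi\|_{L^{2d}(\Sigma)}$.*

*(iii) For $\chi\in C_c^\infty(O)$, $\ \int\chi(X)\,dL^U-\int\chi(X)\,dL=\mathcal O(o(1))$.*

**Proof.** (i) By Tanaka's formula, an Itô process with bounded coefficients has bounded expected local time at every level. Apply this to $U$ and to $(1-u)w(Y)+uw(X)$ for $u\in[0,1]$. Their volatilities are bounded away from zero while $X\in O$. The occupation formula and integration in $u$ give both bounds. The first bound holds equally for $\phi_0(X)$ on $[0,T]$.

(ii) It suffices to treat smooth $\psi$. Its single-layer potential $P$ is harmonic off $\Sigma$ and smooth up to each side, and its normal derivative jumps by $\psi$. On bounded sets, Hölder's inequality gives
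$$|P|+\operatorname{dist}(\cdot,\Sigma)^{1/2}|\nabla P|\le C\|\psi\|_{L^{2d}(\Sigma)}.$$
Apply the Itô–Tanaka formula to $P$ times a cutoff equal to $1$ near $\Sigma$. The local time term is $\frac12\psi(X)\,dL$. Because the noise is isotropic, the remaining terms involve only $P$ and $\nabla P$, and (i) bounds them.

(iii) Apply Tanaka's formula to $\chi(|\phi_\lambda|-|\phi_0|)(X)$. We have $\phi_\lambda\to\phi_0$ in $C^2$. By (i), the expected time during which their signs differ tends to zero. ∎

Now fix $0\le\chi\in C_c^\infty(O)$ and $\iota\in[0,1]$. We allow $\iota=0$ only when $\chi$ is supported in
$$O_*=\{x\in O:\operatorname{rank}\nabla^2\phi_0(x)=d-1\}.$$
For $X$ near the support of $\chi$, put
$$\Theta=\big(|S(\omega-D\nu)|^2+D^2+\iota^2\big)^{1/2},\qquad q=D/\Theta,\qquad \mathcal K^\lambda_\iota=\Big(\operatorname*{average}_{|\omega|=1,\ \omega\perp\nu}\Theta^{-1}\Big)^{-1}.$$
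Then $c\le\Theta\le C$, and $q$ is a uniformly smooth function of $(X,Y,\omega)$. The next two lemmas compute its local time $L^q$ in two different ways.

**Lemma 3.3.** *We have*
$$\int\chi(X)\,dL^q\le\frac2\pi\int\chi(X)\ln\frac1{\sqrt{\lambda^2+q^2}}\,dL^U+\mathcal O(1),$$
*with equality if $\iota=0$.*

**Proof.** On the diagonal $X=Y$, the derivatives of $\nu$ in $X$ and in $Y$ both equal $S/2$. So $\nu$ has volatility $hS+O(\varepsilon+\varepsilon|\gamma|)$. By (2.8), $q$ has drift $O(1+\gamma^2)$ and volatility
$$\mathbf q=hS\omega/\Theta+O(|q|+|\gamma|+\varepsilon).$$
Since $Sn=0$,
$$n\cdot\mathbf q=O(|q|+|\gamma|+\varepsilon),\qquad |\mathbf q|^2=h^2\Big(1-\frac{\iota^2}{\Theta^2}\Big)+O(|q|+|\gamma|+\gamma^2+\varepsilon).\tag{3.4}$$
The process $U$ has bounded drift and volatility $hn$.

Let $\mu=|U|+\lambda$ and $r=\sqrt{\mu^2+q^2}$. Consider the harmonic function
$$F(\mu,q)=\frac2\pi\Big(\mu\ln\frac1r+q\arctan\frac q\mu\Big).$$
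Its derivatives satisfy
$$F_\mu=\frac2\pi\Big(\ln\frac1r-1\Big),\qquad |F_q-\operatorname{sgn}q|\le\frac\mu r,\qquad F_{qq}=-F_{\mu\mu}=\frac{2\mu}{\pi r^2},\qquad |F_{\mu q}|\le\frac1r .$$

Apply the Itô–Tanaka formula to the bounded process $F(\mu,q)-|q|$. The local time terms are $F_\mu\,dL^U-dL^q$. By (3.4), the drift is
$$-\frac{h^2\iota^2}{2\Theta^2}F_{qq}+O\Big(1+|\ln\mu|+\frac{|\gamma|+\varepsilon}r+\frac{\gamma^2\mu}{r^2}\Big).$$
The first term is nonpositive, and it vanishes if $\iota=0$.

By (3.2) and (3.3), $|\gamma|\le C(\bar kr+\varepsilon)$ and $\mu\bar k\le C$. So the second term is $O(1+|\ln\mu|+\bar k+\varepsilon/\mu)$. Its integral is $\mathcal O(1+\varepsilon N)=\mathcal O(1)$ by Lemma 3.2(i).

The volatility is $O(1+|\ln\mu|+|\gamma|\mu/r)=O(1+|\ln\mu|)$. Hence the martingale part is also $\mathcal O(1)$. Multiplying by $\chi(X)$ adds only terms with these same bounds. Finally, $\mu=\lambda$ on the support of $dL^U$, and $\int\chi\,dL^U=\mathcal O(1)$. ∎

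**Lemma 3.4.** *We have $\mathbb EA_\tau\le CN$, and*
$$\int\chi(X)\,dL^q=\sigma_d\int\frac{\chi(X)}{\mathcal K^\lambda_\iota}\,dA+\mathcal O(\sqrt N).$$

**Proof.** Let $\Delta_\omega$ be the spherical Laplacian. By (2.8), a function $\Psi(X,Y,\omega)$ bounded in $C^2$ has drift $\frac12\gamma^2\Delta_\omega\Psi+O(1+|\gamma|)$ and volatility $O(1+|\gamma|)$.

As a function of $\omega$, $q$ is odd under reflection in the equator $\nu^\perp$. So $\Delta_\omega q$ vanishes there, and $\operatorname{sgn}(q)\Delta_\omega q$ is $|D|$ times a smooth function. On the equator $|\nabla_\omega q|=1/\Theta$. By the divergence theorem on each hemisphere, the spherical mean of $\operatorname{sgn}(q)\Delta_\omega q$ is $-2\sigma_d/\mathcal K^\lambda_\iota$.

Let $\Psi$ be the mean-zero solution of
$$\Delta_\omega\Psi=\operatorname{sgn}(q)\Delta_\omega q+2\sigma_d/\mathcal K^\lambda_\iota .$$
Locally in $(X,Y)$, rotate $\nu$ smoothly to a fixed pole. The right side then depends smoothly on $(X,Y)$ with values in $C^{0,1/2}(\mathbb S^{d-1})$. By Schauder estimates, $\Psi$ is bounded in $C^2$ jointly in all variables.

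Applying the Itô–Tanaka formula to $\chi(X)(|q|-\Psi)$ gives
$$\int\chi\,dL^q=\sigma_d\int\frac\chi{\mathcal K^\lambda_\iota}\,dA+M+\mathcal O(1),$$
where $M$ is a martingale with $\langle M\rangle_\tau\le C(1+A_\tau)$. Here we used $|\gamma|\le C(\bar k+1)$ and Lemma 3.2(i).

Take $\iota=1$ and $\chi=1$ near $\Sigma$, and take expectations. Lemma 3.3 and (3.1) give $\mathbb EA_\tau\le CN$. For general $\chi$ and $\iota$, it follows that $M=\mathcal O(\sqrt N)$. ∎

It remains to show that the error is nearly tangent for almost all of the local time.

**Lemma 3.5.** *With $\delta=\lambda N^4$,*
$$\mathbb E\int_0^\tau1_O(X)\,1_{\{|D|\ge2\delta\}}\,dL^U\le CN^{-2}.$$

**Proof.** Let $\ell=\sqrt{\lambda^2+V^2}$ and
$$\mathcal R=\{X\in O,\ \ 0\le U\le2\ell,\ \ V\le2\lambda,\ \ |D|\ge\delta\}.$$
Since $\lambda=\varepsilon\delta$, on $\mathcal R$ we have $\ell\le3\lambda+|U-V|\le4\varepsilon|D|$.

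On $\mathcal R$, the interval defining $\bar k$ has length at most $C\ell$ and meets $[-C\lambda,C\lambda]$. Because $s'<0$, this gives $\bar k\ge c/\ell$. Together with (3.2) and (3.3), we obtain
$$|\gamma|\asymp\frac{|D|}\ell\ge\frac1{4\varepsilon},\qquad\text{and hence}\qquad\frac1\ell\le C\varepsilon\frac{\gamma^2}{|D|}\qquad\text{on }\mathcal R.\tag{3.5}$$

Define $\Phi$ by $\Phi''(u)=1/(|u|+\lambda)$ and $\Phi(0)=\Phi'(0)=0$. Then $|\Phi|+|\Phi'|\le CN$ on $[-1,1]$. Apply Itô's formula to $\chi(X)\Phi(D)$, with $\chi=1$ near $\Sigma$, to get
$$\mathbb E\int_0^\tau\chi\,\Phi''(D)\,d\langle D\rangle\le CN(1+\mathbb EA_\tau)\le CN^2 .$$
The volatility of $D$ is $\gamma(\nu-D\omega)+O(1)$. By (3.5), $d\langle D\rangle\ge c\gamma^2dt$ on $\mathcal R\cap\{|D|\le\frac12\}$. Where $|D|>\frac12$ we use $\mathbb EA_\tau\le CN$ directly. Therefore
$$\mathbb E\int_0^\tau1_{\mathcal R}\frac{dt}\ell\le C\varepsilon\,\mathbb E\int_0^\tau1_{\mathcal R}\frac{\gamma^2}{|D|}\,dt\le C\varepsilon N^2.\tag{3.6}$$

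Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The process
$$\Xi=U^+\,\zeta(U/\ell)\,\zeta(V/\lambda)\,\big(1-\zeta(|D|/\delta)\big),$$
taken to be zero for $X\notin O$, is supported in $\mathcal R$ and bounded by $8\varepsilon$.

For $U>0$, the product of its first three factors is $O(\ell)$. Its gradient in $(U,V)$ is $O(1)$ and its Hessian is $O(1/\ell)$. Derivatives of the last factor occur only where $|D|\asymp\delta$, and there $|\gamma|\le C\delta/\ell$. They contribute $O(|\gamma|/\delta+\ell\gamma^2/\delta^2)=O(1/\ell)$ to the drift. So the drift of $\Xi$ is $O(1_{\mathcal R}/\ell)$.

The local time term of $\Xi$ is at least $\frac121_{\{V\le0,\,|D|\ge2\delta\}}\,dL^U$. Taking expectations and using (3.6) proves the bound on $\{V\le0\}$. Replacing $(U,V)$ by $(-U,-V)$ proves it on $\{V\ge0\}$. ∎

**Proof of Theorem 3.1.** Let $\mathcal K_\iota(x)$ be $\mathcal K_\iota^\lambda$ computed with $\lambda=0$ and $X=Y=x$. It is smooth and positive near the support of $\chi$, and $\mathcal K^\lambda_\iota/\mathcal K_\iota(X)\to1$ uniformly there.

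Apply Lemmas 3.3 and 3.4 with $\chi\mathcal K_\iota$ in place of $\chi$. Where $|D|\le2\delta$, the logarithm in Lemma 3.3 equals $N+O(\ln N)$. It is $O(N)$ everywhere. So by Lemma 3.5, replacing it by $N$ costs $\mathcal O(\ln N)$. Using Lemma 3.2(iii) and $\mathbb EA_\tau\le CN$, we find
$$\frac1N\int\chi(X)\,dA\le\frac2{\pi\sigma_d}\int(\chi\mathcal K_\iota)(X)\,dL+\mathcal O(o(1)),\tag{3.7}$$
with equality if $\iota=0$.

For the upper bound, take $\iota>0$ and $0\le\chi\le1$ with $\chi=1$ near $\Sigma$. By (3.1), $\int(1-\chi)\,dA=\mathcal O(1)$. As $\iota\downarrow0$, $\mathcal K_\iota\downarrow\mathcal K$ on $\Sigma$, and hence in $L^{2d}(\Sigma)$.

For the lower bound, take $\iota=0$ and cutoffs $\chi\uparrow1_{O_*}$. Then $\chi\mathcal K_0\to\mathcal K^-$ in $L^{2d}(\Sigma)$.

By Lemma 3.2(ii), both approximations are uniform in $\lambda$. Thus
$$\frac2{\pi\sigma_d}\int\mathcal K^-dL-\mathcal O(o(1))\ \le\ \frac AN\ \le\ \frac2{\pi\sigma_d}\int\mathcal K\,dL+\mathcal O(o(1)).$$
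The martingale in (2.7) is $\mathcal O(\sqrt N)$, so the two inequalities of the theorem follow. Lemma 3.2(ii) also bounds $\mathbb E\mathcal E_T$, and it gives $\mathcal E^-=\mathcal E$ when $\mathcal K^-=\mathcal K$ almost everywhere. ∎

*Remark (The plane).* For $d=2$, (2.7) and Lemma 3.4 give $\ln(|Z_t|/|Z_0|)=\mathcal O(\sqrt{\ln(1/\lambda)})$. The amplification is then smaller than every power of $1/\lambda$.

### 3.3. The Lyapunov exponent

The diffusion (2.2) is uniformly elliptic and has the Lyapunov function $|x|^2$. So it is ergodic, with an invariant density $p_\lambda$ whose second moment is bounded uniformly in $\lambda$. Start $X$ from $p_\lambda$, and let $J_t$ be the fundamental matrix of the linear equation in Definition 2.4(b). By Kingman's theorem,
$$\Lambda_\lambda=\lim_{j\to\infty}j^{-1}\ln\|J_j\|$$
exists almost surely and in $L^1$.

Let $m_0$ be the positive continuous weak solution of
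$$\Delta m+\operatorname{div}(m\nabla f/\beta_0)=0,\qquad\int m/(2\beta_0)=1.\tag{3.8}$$
Thus $m_0/(2\beta_0)$ is the invariant density under bang-bang control.

**Theorem 3.6.** *Let $d\ge3$ and $\Sigma\ne\emptyset$, and let Assumption 2.2(i) hold. Then*
$$0<c_d\int_\Sigma\mathcal K^-m_0\le\liminf_{\lambda\to0}\frac{\Lambda_\lambda}{\ln(1/\lambda)}\le\limsup_{\lambda\to0}\frac{\Lambda_\lambda}{\ln(1/\lambda)}\le c_d\int_\Sigma\mathcal K\,m_0 .$$
*The two integrals agree under Assumption 2.2(ii). In particular, for $d=3$,*
$$\Lambda_\lambda\sim\frac2\pi\,\ln\frac1\lambda\ \int_\Sigma\operatorname{AGM}(|\kappa_1|,|\kappa_2|)\,m_0 .$$

**Proof.** Apply Theorem 3.1 to each column of $J$ on each interval $[j,j+1]$, and sum over the intervals. The norm of $J$ is comparable to that of its largest column. By stationarity and the uniformity in Theorem 3.1,
$$\mathbb E\mathcal E_1^--o(1)\le\Lambda_\lambda/N\le\mathbb E\mathcal E_1+o(1).$$
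With $m_\lambda=h_\lambda^2p_\lambda$, the occupation and coarea formulas give $\mathbb E\int_0^1\psi(X)\,dL=\int_\Sigma\psi\,m_\lambda$.

The function $m_\lambda$ solves (3.8) with $\beta_0$ replaced by $h_\lambda^2/2$, which converges to $\beta_0$ almost everywhere. By the moment bound and the Harnack and Hölder estimates [8, Chapter 8], the $m_\lambda$ are locally equicontinuous and locally bounded above and away from zero. Every limit solves (3.8). That problem has only one nonnegative solution, because $|x|^2$ is a Lyapunov function for it [2, Chapter 4]. Hence $m_\lambda\to m_0$ uniformly on $\Sigma$.

Finally, at a point of $\Sigma$ farthest from the origin, all principal curvatures are nonzero. So $\mathcal K^->0$ near that point. ∎

## 4. Algorithm and Generic Objectives

### 4.1. Polynomial precision suffices

**Corollary 4.1.** *Let Assumption 2.2 hold, and fix $0<\theta<\alpha$. Let $Y$ solve (2.6) with $|Y_0-X_0|\le\lambda^\alpha$. Suppose that $|e_1|+|e_2|\le\lambda^\alpha$ on $[0,T]$ with probability tending to one as $\lambda\to0$. Then, with probability tending to one,*
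$$|X_t-Y_t|\le\lambda^{\alpha-\theta-\mathcal E_t}\qquad\text{for all }t\le T\text{ with }\mathcal E_t\le\alpha-\theta .$$

**Proof.** Let $X'$ solve (2.2) from a point at distance $\lambda^{\alpha-\theta/2}$ from $X_0$. Let $\tau$ be the first time at which one of the following occurs: $t=T$, the error bound fails, or one of $|X'-X|$ and $|X'-Y|$ leaves $(\lambda^\alpha/\varepsilon,\varepsilon)$.

Apply Theorem 3.1 to the ordered pairs $(X,X')$, $(X',X)$ and $(X',Y)$. The first two show that the exponents $\mathcal E$ of $X$ and $X'$ differ by $o(1)$ on $[0,\tau]$. So both distances equal $\lambda^{\alpha-\theta/2-\mathcal E_t+o(1)}$ there, with $o(1)$ uniform in $t$ and tending to zero in probability.

While $\mathcal E_t\le\alpha-\theta$, these values lie strictly inside the stopping interval, so neither distance triggers $\tau$. The triangle inequality completes the proof. ∎

Consider the algorithm of [7] with inexact inputs,
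$$Y_{j+1}=Y_j-\eta\,\widehat{\nabla f}(Y_j)+\widehat h(Y_j)\,(W_{(j+1)\eta}-W_{j\eta}).$$
Its continuous interpolation has the form (2.6). With probability tending to one, time discretization contributes at most $C\lambda^{-1}\sqrt{\eta\ln(1/\eta)}$ to the errors. So Corollary 4.1 applies when:

- the gradient is accurate to $\lambda^\alpha/4$;
- $\Delta v_\lambda$ is accurate to $c\lambda^{\alpha+1}$ for a small constant $c$;
- the step size satisfies $\eta\le\lambda^{2\alpha+3}$.

Since $\mathbb E\mathcal E_T$ is bounded, a finite $\alpha$ covers all of $[0,T]$ at any prescribed confidence level.

The horizon in the corollary is sharp. Suppose the only error is an initial one of size $\lambda^\alpha$. By Theorem 3.1, the probability that $\mathcal E$ reaches $\alpha+\theta$ in $[0,T]$ before the error reaches $N^{-4}$ tends to zero.

### 4.2. Nondegenerate switching is generic

**Theorem 4.2.** *Fix $a$ and $\rho$. Assumption 2.2(i) is preserved by sufficiently $C^2$-small smooth perturbations of $f$ supported in a given ball. Every $f=\frac12|x|^2+g$ with $g\in C_c^\infty$ can be made to satisfy it by arbitrarily $C^\infty$-small perturbations supported in one ball.*

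The function $w_0$ is too rough for Sard's theorem, so we count dimensions directly. We use the pointwise Schauder estimate [5, Theorem 8.1] in the following form. If $|\Delta u(y)-c_0|\le M|y-x|^{1/2}$ almost everywhere on the unit ball about $x$, then $u$ has a second-order Taylor expansion at $x$ with remainder $O(|y-x|^{5/2})$. The coefficients and the remainder constant are at most $C(M+|c_0|+\|u\|_\infty)$.

**Proof.** Openness follows from Lemma 2.1. We drop the subscript $\lambda=0$. Call a point *singular* if $w$ and $\nabla w$ vanish there, and *very singular* if $\nabla v$ also vanishes. We first remove the very singular points and then the remaining singular ones.

Singular points lie in a fixed ball. The absence of either kind from a compact set is stable under small perturbations. By a finite covering argument, it suffices to prove the following claim.

*Claim.* Let $x_0$ be very singular (case I), or singular with $\nabla v(x_0)\ne0$ (case II). Call a point *bad* if it is very singular in case I, or singular in case II. There is a closed ball $B$ about $x_0$ with the following property. Every $\tilde f$ that is $C^4$-close to $f$, with $\tilde f-f$ supported in a fixed ball, has arbitrarily small perturbations with no bad point in $B$.

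Let $E=\ker\nabla^2v(x_0)$ in case I, and $E=\mathbb R^d$ in case II. For small $r>0$ put $y=(x-x_0)/r$. Let $\chi$ be a cutoff supported in the unit ball and equal to $1$ near $0$. For $\xi=(\xi_0,\bar\xi)\in\mathbb R\times E$, define
$$g_\xi=\chi(y)(\xi_0+\bar\xi\cdot y)\quad\text{in case I},\qquad g_\xi=r\chi(y)P_\xi(y)\quad\text{in case II}.$$
Here $P_\xi$ is a quadratic polynomial, linear in $\xi$, with $-\nabla v(x_0)\cdot\nabla P_\xi=\xi_0+\bar\xi\cdot y$. Let $v_\xi,w_\xi$ correspond to $f_\xi=\tilde f+g_\xi$. Constants below do not depend on $r$. The ball $B$, the difference $\tilde f-f$ and the parameters $\xi$ are taken small depending on $r$.

Suppose $x,x'\in B$ are bad for $f_\xi,f_{\xi'}$ respectively. Put
$$t=|\xi-\xi'|,\qquad\delta=|x-x'|,\qquad u=v_{\xi'}-v_\xi,\qquad z=w_{\xi'}-w_\xi .$$
By (2.1), for some function $c$ with values in $[a,1]$,
$$z=\rho u+\nabla f_{\xi'}\cdot\nabla u-\Gamma=c\,\Delta u,\qquad\Gamma:=g_{\xi'-\xi}-\nabla g_{\xi'-\xi}\cdot\nabla v_\xi.\tag{4.1}$$
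By construction, $\Gamma$ is supported within distance $r$ of $x_0$, and
$$|\Gamma|+r|\nabla\Gamma|\le Ct\ \text{ everywhere},\qquad|\Gamma|+r|\nabla\Gamma|\ge t/2\ \text{ on }B.\tag{4.2}$$

*Step 1: $u$ is small.* Choose a $C^2$ function $\vartheta$ of the first coordinate, supported where $|x_1-x_{0,1}|\le1$, such that
$$|\vartheta|+|\vartheta'|\le Cr,\qquad\vartheta''\le Cr-1_{\{|x_1-x_{0,1}|\le r\}}.$$
The derivative $\partial_1f_{\xi'}$ is bounded on this slab. Applying (2.4) to $\pm u-Ct\vartheta$ gives $|u|\le Crt$. Also $\|\Gamma\|_{L^{2d}}\le C\sqrt r\,t$. By the $W^{2,2d}$ estimate and (4.1), on the ball of radius $2$ about $x_0$,
$$\|u\|_{C^{1,1/2}}\le C\sqrt r\,t,\qquad\|z\|_{C^{0,1/2}}\le Ct/\sqrt r.\tag{4.3}$$

*Step 2: $z$ nearly vanishes at $x$.* Since $\nabla w_{\xi'}(x')=0$, the first term of (2.5) for $w_{\xi'}$ is $O(|\cdot-x'|^{1/2})$. The other terms are $\frac12$-Hölder continuous. The pointwise Schauder estimate gives $|w_{\xi'}|\le C|\cdot-x'|^2$. As $\Delta w_{\xi'}$ is bounded, also $|\nabla w_{\xi'}|\le C|\cdot-x'|$. Because $x$ is singular for $f_\xi$,
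$$|z(x)|\le C\delta^2,\qquad|\nabla z(x)|\le C\delta.\tag{4.4}$$

*Step 3: $t\le C\delta$.* The function $\Delta u=G_0(w_{\xi'})-G_0(w_\xi)$ is uniformly Lipschitz near $x_0$ and bounded by $|z|/a$. By (4.3) and (4.4), for $|e|\le1$,
$$|\Delta u(x+e)-\Delta u(x)|\le C\min\big\{|e|,\ \delta^2+t|e|^{1/2}/\sqrt r\big\}\le C\big(\delta+t/\sqrt r\big)|e|^{1/2}.$$
Hence $|\nabla^2u(x)|\le C(\delta+t/\sqrt r)$. Evaluate the first equality in (4.1), and its gradient, at $x$. With (4.2)–(4.4), this yields
$$t/2\le|\Gamma(x)|+r|\nabla\Gamma(x)|\le C\delta+C\sqrt r\,t .$$
So $t\le C\delta$ once $r$ is small.

*Step 4: counting dimensions.* Let $\Pi_E$ be the orthogonal projection onto $E$. In case I, $\nabla v_{\xi'}(x')=\nabla v_\xi(x)=0$. By (4.3), Step 3 and the continuity of the Hessians,
$$|\nabla^2v(x_0)(x'-x)|\le C\sqrt r\,\delta.$$
For small $r$ this forces $\delta\le2|\Pi_E(x-x')|$. The same inequality is trivial in case II.

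In both cases, then, $|\xi-\xi'|\le C|\Pi_E(x-x')|$. So the small parameters $\xi$ that admit a bad point in $B$ form a Lipschitz image of a subset of $E$. This is a null set in $\mathbb R\times E$, which proves the claim. ∎

## 5. Conclusion

For the objectives considered here, and under Assumption 2.2, entropy regularization keeps the amplification of small pathwise errors polynomial in $1/\lambda$. The exponent is the curvature $\mathcal K$ of the switching surface accumulated along the trajectory. It is zero in the plane. In dimensions three and higher, for an open and dense set of these objectives, there are only two possibilities: the constant lowest temperature is optimal, or the regularized optimal diffusion has a Lyapunov exponent of order $\ln(1/\lambda)$.

Two questions remain. We have not proved that Assumption 2.2(ii) is generic for $d\ge4$. We also do not know the smallest exponent attainable by an arbitrary feedback with a given optimality gap.
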